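# Open bandit processes with uncountable states: a sharp growth threshold for index rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhou (2013) extended the Gittins index theorem to open bandit processes with uncountably many types and durations of either sign, assuming that the expected one-step discount factor is at most some $\alpha<1$. We determine how fast nonnegative rewards may grow before this extension fails. Let the rewards in generation $k$ be at most an integer $\rho(k)$. If $\sum_k\alpha^k\rho(k)<\infty$, the Gittins rule is optimal. If the series diverges, we construct a process that respects the bound, has finite values and indices, and defeats every index. Given finitely many priority rules and $\varepsilon>0$, it has an initial arm worth at least $1/\varepsilon$ from which each of the rules earns less than $\varepsilon$. Uncountably many types are essential: with countably many types and finite values, one priority rule earns a fraction $1-\varepsilon$ of the value from every state. In generalized branching bandit problems the same failure can occur with rewards in $[0,1]$, once the multiplicative factors are allowed both to exceed 1 and to approach 0.

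*Keywords:* Open bandit process; generalized bandit process; Gittins index; priority rule; unbounded rewards

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36, 60G40

## 1. Introduction

The index theorem of Gittins and Jones (1974) says that a single ranking of the arm types solves a bandit problem from all initial states at once. Whittle (1981) and Weiss (1988) proved this for open, or branching, bandit processes with finitely many types. Further treatments include Varaiya *et al.* (1985), Weber (1992), and Keller and Oldale (2003), and Scully and Terenin (2025) give a recent survey. Nash (1980) allowed idle arms to multiply the reward of the active arm, and Crosbie and Glazebrook (2000) added branching to that model.

Wu and Zhou (2013) admitted an arbitrary type space and negative durations, which they call time-backward effects. Their Theorems 3.1 and 4.2 are stated without any growth condition on the rewards. Such a condition is automatic for finitely many types, but not for infinitely many. We ask how far the theorems extend beyond bounded rewards, and whether another index can take over, at least approximately, where the Gittins index fails. Rewards are nonnegative throughout, and we keep the discounting assumptions of Wu and Zhou. Our results are as follows.

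(i) We find the exact growth threshold (Theorem 3.1). Below it the Gittins rule is optimal. Beyond it there is a process with finite values in which no priority rule secures a fixed positive fraction of the value. This remains so if the server may pick the best of finitely many priority rules after seeing the initial state. This lower bound is our main result.

(ii) No such example with finite values has countably many types (Theorem 3.2), and "finitely many rules" cannot be replaced by "countably many" (Remark 3.1).

(iii) For generalized branching bandits with rewards in $[0,1]$, the index rule is optimal if the multiplicative factors are at most 1 or are bounded away from 0. For every $\theta>1$, the failure in (i) occurs with factors in $(0,\theta]$ (Theorem 4.1).

In particular, both theorems of Wu and Zhou need an additional hypothesis, and finiteness of all values and indices is not enough. Their Theorem 3.1 for bounded rewards is unaffected.

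The closest earlier work is in positive dynamic programming. It is classical that a policy can satisfy the optimality equation and yet postpone its reward forever (Dubins and Savage (1965), Blackwell (1967)). Ornstein (1969) proved that uniformly nearly optimal stationary policies exist on countable state spaces and need not exist on uncountable ones. Blackwell and Ramakrishnan (1988) gave a Borel counterexample. We borrow from these counterexamples the idea of offering a rule a sequence of continuations on which it performs almost as badly as possible. They do not imply our result, because uniformly nearly optimal stationary policies do exist in our process (Remark 3.2).

Section 2 sets out the model and the sufficient condition. Section 3 proves the lower bound and examines its limits. Section 4 treats generalized branching bandits.

## 2. Formulation and preliminaries

We use the model of Wu and Zhou (2013), with their convention that the functions involved are measurable.

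- *States.* Arms have types in a measurable space $S$. A state $\boldsymbol n$ is a finite nonempty multiset of types, and $\boldsymbol e(u)$ is the state consisting of one arm of type $u$.

- *Actions.* Operating an arm of type $u$ pays $R(u)\ge0$, takes a real-valued random duration $V(u)$, and replaces the arm by a finite nonempty random multiset $\boldsymbol w(u)$ of descendants. Given the past, the law of $(V(u),\boldsymbol w(u))$ depends only on $u$. The other arms do not change.

- *Objective.* At step $t=0,1,\dots$ the state is $\boldsymbol n_t$ and the operated type is $u_t$. Let $D_t$ be the total duration of the first $t$ operations. For a fixed $\beta\in(0,1)$, put
$$J_\pi(\boldsymbol n)=\mathbb E_\pi\Big[\sum_{t\ge0}\beta^{D_t}R(u_t)\Bigm|\boldsymbol n_0=\boldsymbol n\Big],\qquad \mathrm{Va}(\boldsymbol n)=\sup_\pi J_\pi(\boldsymbol n).$$
We write $J_\pi(u)$ and $\mathrm{Va}(u)$ when $\boldsymbol n=\boldsymbol e(u)$.

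- *Priority rules.* A priority rule is given by a linear order on $S$, and always operates an arm of the highest available type. Any real-valued index, with ties resolved by a fixed order, defines a priority rule.

The Gittins index is
$$M(u)=\sup_{\pi,\ \tau\ge1}\frac{\mathbb E_\pi[\sum_{t<\tau}\beta^{D_t}R(u_t)]}{1-\mathbb E_\pi[\beta^{D_\tau}]},\tag{2.1}$$
where the process starts from $\boldsymbol e(u)$ and $\tau$ is a stopping time. A *Gittins rule* is any policy that always operates an arm of largest index.

**Assumption 2.1.** There is an $\alpha<1$ such that $\mathbb E[\beta^{V(u)}]\le\alpha$ for all $u$.

**Assumption 2.2.** $\mathrm{Va}(\boldsymbol n)<\infty$ for all $\boldsymbol n$.

The first assumption is that of Wu and Zhou. It gives $\mathbb E_\pi[\beta^{D_t}]\le\alpha^t$ and, by optional stopping, $\mathbb E_\pi[\beta^{D_\tau}]\le\alpha$ for $\tau\ge1$. Hence
$$\mathrm{Va}(u)\le M(u)\le \mathrm{Va}(u)/(1-\alpha),\tag{2.2}$$
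so all indices are finite under the second assumption. For each type $u$ present in $\boldsymbol n$, the optimality equation gives
$$\mathrm{Va}(\boldsymbol n)\ge R(u)+\mathbb E\big[\beta^{V(u)}\mathrm{Va}(\boldsymbol n-\boldsymbol e(u)+\boldsymbol w(u))\big].\tag{2.3}$$

Our positive results use the bounded case of Theorem 3.1 of Wu and Zhou (2013): *if Assumption 2.1 holds and $R$ is bounded and nonnegative, then every Gittins rule is optimal.* The lower bounds do not use it.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, every Gittins rule $G$ started from $\boldsymbol n$ satisfies*
$$\mathrm{Va}(\boldsymbol n)=\mathbb E_G\Big[\sum_{t<T}\beta^{D_t}R(u_t)\Big]+\mathbb E_G\big[\beta^{D_T}\mathrm{Va}(\boldsymbol n_T)\big],\qquad T\ge1.\tag{2.4}$$
*Thus $G$ is optimal from $\boldsymbol n$ if and only if the last term tends to 0.*

*Proof.* It suffices to prove equality in (2.3) when $u$ has the largest index in $\boldsymbol n$. Let $\mathrm{Va}^K$ and $M^K$ correspond to the rewards $R^K=R\mathbf 1_{\{R\le K\}}$. Monotone convergence and an exchange of suprema give $\mathrm{Va}^K\uparrow\mathrm{Va}$ and $M^K\uparrow M$. Put $d_K=M(u)-M^K(u)$.

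Add to the truncated problem a type $u'$ with reward $R^K(u)+d_K$ and the same law of duration and descendants as $u$. The denominators in (2.1) are at most 1, so $u'$ has index at least $M^K(u)+d_K=M(u)$. It therefore has the largest index in $\boldsymbol n'=\boldsymbol n-\boldsymbol e(u)+\boldsymbol e(u')$. The theorem for bounded rewards yields
$$\mathrm{Va}^K(\boldsymbol n)\le \mathrm{Va}^K(\boldsymbol n')=R^K(u)+d_K+\mathbb E\big[\beta^{V(u)}\mathrm{Va}^K(\boldsymbol n-\boldsymbol e(u)+\boldsymbol w(u))\big].$$
Let $K\to\infty$. ∎

The next condition is of the usual dominated-convergence kind.

**Proposition 2.2.** *Let Assumption 2.1 hold. Suppose that each type has a level $\ell(u)\in\{0,1,\dots\}$, that the types in $\boldsymbol w(u)$ have level at most $\ell(u)+1$, and that $R(u)\le\rho(\ell(u))$, where $\rho\ge0$. If $\sum_k\alpha^k\rho(k)<\infty$, then Assumption 2.2 holds and every Gittins rule is optimal.*

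*Proof.* Put $\bar\rho(k)=\sum_{i\le k}\rho(i)$, so that $\sum_k\alpha^k\bar\rho(k)<\infty$. If $l$ is the largest level in $\boldsymbol n$, then $\mathrm{Va}(\boldsymbol n)\le\sum_{t\ge0}\alpha^t\bar\rho(l+t)<\infty$. All levels in $\boldsymbol n_T$ are at most $l+T$. The last term of (2.4) is therefore at most $\sum_{t\ge T}\alpha^t\bar\rho(l+t)$, which tends to 0. ∎

## 3. Failure of priority rules

Fix nonnegative integers $\rho(0),\rho(1),\dots$ and a real random variable $V$ with $\alpha=\mathbb E[\beta^V]<1$. The variable $V$ may take negative values, or may simply equal 1.

A *$k$-tree* consists of the integer $k\ge0$ and a labelling of the infinite rooted binary tree by nonnegative integers, in which the labels at depth $d$ are at most $\rho(k+d)$. We write it as $\langle r;y',y''\rangle$, where $r$ is the root label and the subtrees $y',y''$ are $(k+1)$-trees. Operating an arm of this type pays $r$, takes an independent copy of $V$, and produces the two arms $y'$ and $y''$.

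The finite-horizon optimality equations involve $V$ only through $\alpha$. Hence $\mathrm{Va}(y)$ is the supremum of $\sum_t\alpha^tR(u_t)$ over all nonrandom sequences of distinct nodes of $y$ in which each nonroot node is preceded by its parent. A priority rule operates a nonrandom sequence of types, and earns the corresponding sum.

The *tree process* has as its type space $S$ the set of all $k$-trees of finite value, $k\ge0$. This set is closed under taking subtrees and has at most the cardinality of the continuum. The value of a state is at most the sum of the values of its arms, so Assumptions 2.1 and 2.2 hold. A priority rule may rank an arm by its generation and by the rewards of all its future descendants. The ranking need not be measurable.

**Theorem 3.1.** *The tree process has the following properties.*

(a) *If $\sum_k\alpha^k\rho(k)<\infty$, every Gittins rule is optimal from every state.*

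(b) *If $\sum_k\alpha^k\rho(k)=\infty$, then for any priority rules $\pi_1,\dots,\pi_N$ and any $\varepsilon>0$ there is a 0-tree $y$ with*
$$1/\varepsilon\le\mathrm{Va}(y)<\infty\qquad\text{and}\qquad J_{\pi_p}(y)<\varepsilon\quad\text{for }p=1,\dots,N.$$

Part (a) is a case of Proposition 2.2. Part (b) shows that the summability condition in that proposition cannot be weakened. Its proof rests on two ways of building trees.

### 3.1. Two constructions

For a nonnegative sequence $a=(a_t)_{t\ge0}$, define
$$\|a\|=\sup_{\tau\ge1}\frac{\sum_{t<\tau}\alpha^ta_t}{1-\alpha^\tau}.$$
Then
$$\sum_t\alpha^ta_t\le\|a\|\le\frac1{1-\alpha}\sum_t\alpha^ta_t.\tag{3.1}$$
The first lemma is the summation by parts familiar from proofs of the index theorem; compare Varaiya *et al.* (1985) and Weber (1992).

**Lemma 3.1.** *Let $a_0,\dots,a_{\tau-1}$ be an interleaving of initial segments of sequences $a^{(j)}$ with $\|a^{(j)}\|\le b_j$, and let $a_t$ come from $a^{(j(t))}$. Then*
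$$\sum_{t<\tau}\alpha^ta_t\le(1-\alpha)\sum_{t<\tau}\alpha^tb_{j(t)}.$$

*Proof.* Fix $j$, and let $t_0<t_1<\cdots$ be the positions occupied by $a^{(j)}$. The numbers $\alpha^s\big(a^{(j)}_s-(1-\alpha)b_j\big)$ have nonpositive partial sums. The weights $\alpha^{t_s-s}$ are positive and nonincreasing in $s$. Summation by parts gives $\sum_s\alpha^{t_s}\big(a^{(j)}_s-(1-\alpha)b_j\big)\le0$. Now sum over $j$. ∎

Fix a priority rule. A *run from $y$* is a sequence of operations made by the rule from $\boldsymbol e(y)$. Its reward sequence $a(y)$ does not depend on the choices made between arms of identical type. For a $k$-tree $y\in S$, put
$$v(y)=\alpha^k\mathrm{Va}(y),\qquad m(y)=\alpha^k\|a(y)\|.$$
By (3.1), the rule earns at most $m(y)$ from a 0-tree $y$.

The *family* of an arm consists of that arm and its descendants of all generations. An arm that is highest among all available arms is also highest within its family. We thus have the *restriction property*: in any run, the operations in the family of an arm of type $y$ form an initial segment of a run from $y$.

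**Lemma 3.2.** *Let $y\in S$ be a $(k+1)$-tree, and let $o$ be the $(k+1)$-tree with all labels 0. For an integer $0\le r\le\rho(k)$, the $k$-tree $z=\langle r;y,o\rangle$ belongs to $S$, and*
$$v(z)=v(y)+\alpha^kr,\qquad m(z)\le m(y)+\frac{\alpha^kr}{1-\alpha}.$$

*Proof.* Operations in $o$ only delay nonnegative rewards, so $\mathrm{Va}(z)=r+\alpha\mathrm{Va}(y)$. After its first term, $a(z)$ interleaves zeros with an initial segment of $a(y)$. Lemma 3.1 gives
$$\sum_{t<\tau}\alpha^ta_t(z)\le r+\alpha\|a(y)\|(1-\alpha^{\tau-1}).$$
Multiply by $\alpha^k/(1-\alpha^\tau)$ and take the supremum over $\tau$. ∎

The second construction attaches a sequence of trees to a path of zeros, which we call the *spine*.

**Lemma 3.3.** *Let $y_j\in S$, $j>k_0$, be $j$-trees with $\sup_jv(y_j)<\infty$. Let $x_k$, $k\ge k_0$, be the $k$-trees determined by $x_k=\langle0;x_{k+1},y_{k+1}\rangle$.*

(i) *We have $x_k\in S$ and $v(x_k)\ge\sup_{j>k}v(y_j)$.*

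(ii) *If $m(y_j)\le b$ for all $j$, then $m(x_k)\le b$ for all $k$.*

(iii) *If $m(y_j)\le b$ for all $j$ and $m(x_{k_0})>0$, then there is an $i>k_0$ with*
$$m(x_{i-1})\le(1-\alpha)m(y_i)+\alpha b.$$

*Proof.* Consider any sequence of operations from $x_k$. Call those within the trees $y_j$ *side operations*, and number them $s=0,1,\dots$. If side operation $s$ lies in $y_{j(s)}$, it is preceded by at least $j(s)-k$ operations on the spine. It therefore occurs no earlier than step $s+j(s)-k$.

Suppose that, for each $j$, the rewards drawn from $y_j$ form an initial segment of a sequence $a^{(j)}$ with $\alpha^j\|a^{(j)}\|\le b_j$. Let $\sigma\le\tau$ be the number of side operations before step $\tau$. Applying Lemma 3.1 to the sequences $\alpha^ja^{(j)}$, we obtain
$$\alpha^k\sum_{t<\tau}\alpha^tR(u_t)\le(1-\alpha)\sum_{s<\sigma}\alpha^sb_{j(s)}.\tag{3.2}$$

(i) By (3.1), we may always take $b_j=v(y_j)/(1-\alpha)$. Then (3.2) shows that $x_k$ has finite value. For the lower bound, follow the spine until $y_j$ is available and then work only in $y_j$.

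(ii) For a run of the priority rule, the restriction property allows $b_j=m(y_j)$. The right-hand side of (3.2) is then at most $b(1-\alpha^\tau)$.

(iii) Since $m(x_{k_0})>0$, a run from $x_{k_0}$ contains a side operation. Let the first one lie in $y_i$. By the restriction property, there is a run from $x_{i-1}$ whose first side operation also lies in $y_i$. Put $A=(1-\alpha)m(y_i)+\alpha b\le b$. For this run, the right-hand side of (3.2) vanishes if $\sigma=0$. If $\sigma\ge1$, it is at most
$$(1-\alpha)m(y_i)+(\alpha-\alpha^\sigma)b=A-\alpha^\sigma b\le A(1-\alpha^\tau).$$
Hence $m(x_{i-1})\le A$. ∎

A single spine already defeats the Gittins rule, by the classical mechanism of endless postponement.

**Example 3.1.** Take $V=1$, so that $\alpha=\beta$, and let $\rho(k)=\lceil\beta^{-k}\rceil$. For $j\ge1$, let $y_j$ be the $j$-tree all of whose labels equal $r_j=\lceil\beta^{-j}\rceil-1$. Then $\beta^jr_j<1$ and $\beta^jr_j\to1$. By (2.2) and Lemma 3.3(i),
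$$\infty>M(x_k)\ge\mathrm{Va}(x_k)\ge\frac{\beta^{-k}}{1-\beta}>\frac{r_i}{1-\beta}=M(y_i)\qquad\text{for }1\le i\le k.$$
From $x_0$ the Gittins rule never leaves the spine. It earns 0, although $\mathrm{Va}(x_0)\ge1/(1-\beta)$. In particular, equation (2.3) of Wu and Zhou (2013), according to which the Gittins rule attains the index, can fail for unbounded rewards.

Other priority rules do well on this example, by leaving the spine far from the root. The point of Lemma 3.3(iii) is that a rule which leaves the spine through $y_i$ must also do so when it is started from $x_{i-1}$. We shall make the trees $y_j$ improve so slowly that every such exit comes too early.

### 3.2. Proof of Theorem 3.1(b)

Let $m_p$ be the function $m$ for the rule $\pi_p$. For $c\ge0$, define
$$f_k(c)=\inf\Big\{\max_pm_p(y):\ y\in S\text{ is a $k$-tree},\ v(y)\ge c\Big\},$$
where $\inf\varnothing=\infty$. This is nondecreasing in $c$. It is also nondecreasing in $k$, by Lemma 3.2 with $r=0$. Put $\varphi=\lim_kf_k$.

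We shall prove that $\varphi\equiv0$. Then $f_0(1/\varepsilon)=0$, so there is a 0-tree $y\in S$ with
$$\mathrm{Va}(y)\ge1/\varepsilon\qquad\text{and}\qquad\max_pm_p(y)<\varepsilon,\tag{3.3}$$
which gives the theorem.

*Step 1: $\varphi$ is continuous.* Fix $k$ and $s>0$. Because the series diverges, there are $k'>k$ and integers $0\le r_l\le\rho(l)$ such that
$$s\le\sum_{l=k}^{k'-1}\alpha^lr_l\le2s.$$
To find them, use only levels with $\alpha^l\le s$, and add one unit at a time until the sum reaches $s$. Repeated use of Lemma 3.2 gives $f_k(c+s)\le f_{k'}(c)+2s/(1-\alpha)$. Hence
$$\varphi(c)\le\varphi(c+s)\le\varphi(c)+\frac{2s}{1-\alpha}.$$
The zero trees show that $\varphi(0)=0$. Thus $\varphi$ is finite and continuous.

Suppose from now on, for a contradiction, that $\varphi(\bar c)>0$ for some $\bar c$.

*Step 2: choice of a level.* For $Z\subseteq\{1,\dots,N\}$ and rational $q\ge0$, define
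$$f_k^{Z,q}(c)=\inf\Big\{\max_{p\in Z}m_p(y):\ y\in S\text{ is a $k$-tree},\ v(y)\ge c,\ m_p(y)\le q\text{ for }p\notin Z\Big\},$$
where an empty maximum is 0. These functions are again nondecreasing in $c$ and in $k$. Their limits $\varphi^{Z,q}=\lim_kf_k^{Z,q}$ satisfy
$$\varphi\le\max\{q,\varphi^{Z,q}\}.\tag{3.4}$$

Choose $\lambda\in(0,\varphi(\bar c))$ different from the countably many numbers $\varphi^{Z,q}(c)$ with $q$ and $c$ rational. By Step 1, there is a $c^*>0$ with $\varphi(c^*)=\lambda$.

Consider the pairs $(Z,q)$ with $q<\lambda$ and $\varphi^{Z,q}(c^*)=\lambda$. Such pairs exist, since we may take $Z=\{1,\dots,N\}$. Fix one for which $Z$ is as small as possible. The set $Z$ is nonempty, because $\varphi^{\varnothing,q}$ takes only the values 0 and $\infty$. Renumber the rules so that $1\in Z$.

The nondecreasing function $\varphi^{Z,q}$ does not equal $\lambda$ at any rational point. Therefore
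$$\varphi^{Z,q}(c)<\lambda\qquad\text{for all }c<c^*.\tag{3.5}$$

*Step 3: a guarantee for the first rule.* Let $\mathcal C_k$ be the set of $k$-trees $y\in S$ such that
$$v(y)\ge c^*,\qquad m_p(y)\le\lambda\ \text{ for }p\in Z\setminus\{1\},\qquad m_p(y)\le q\ \text{ for }p\notin Z.$$
Put $g_k=\inf\{m_1(y):y\in\mathcal C_k\}$. Lemma 3.2 with $r=0$ shows that $g_k$ is nondecreasing. We claim that
$$\lim_kg_k\ge\lambda.\tag{3.6}$$

If not, choose a rational $q'$ with $\max\{q,\lim_kg_k\}<q'<\lambda$, and put $Z'=Z\setminus\{1\}$. Every $\mathcal C_k$ contains a tree with $m_1(y)\le q'$, so $\varphi^{Z',q'}(c^*)\le\lambda$. By (3.4), equality holds. This contradicts the minimality of $Z$ and proves (3.6).

*Step 4: a spine that violates the guarantee.* Define
$$\delta_j=\frac{\max\{\lambda-g_{j-1},0\}}{1-\alpha}.$$
By (3.6), $\delta_j\to0$. By (3.5), each fixed $c<c^*$ satisfies $\varphi^{Z,q}(c)<\lambda-\delta_j$ for all large $j$. We can therefore choose $k_0$, and numbers $c_j<c^*$ tending to $c^*$ sufficiently slowly, so that
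$$f_j^{Z,q}(c_j)\le\varphi^{Z,q}(c_j)<\lambda-\delta_j\qquad\text{for all }j>k_0.$$
Increase $k_0$, if necessary, so that $g_{k_0}>0$ and $f_{k_0}(\bar c)>\lambda$. For each $j>k_0$, choose a $j$-tree $y_j\in S$ with
$$v(y_j)\ge c_j,\qquad m_p(y_j)<\lambda-\delta_j\ \text{ for }p\in Z,\qquad m_p(y_j)\le q\ \text{ for }p\notin Z.$$
Since $\max_pm_p(y_j)\le\lambda<f_j(\bar c)$, we must have $v(y_j)<\bar c$. Thus Lemma 3.3 applies to these trees.

Part (i) of that lemma gives $x_k\in S$ and $v(x_k)\ge c^*$. Part (ii), applied to each rule separately, then gives $x_k\in\mathcal C_k$. Consequently
$$m_1(x_k)\ge g_k>0\qquad\text{for all }k\ge k_0.\tag{3.7}$$
Now apply part (iii) to $\pi_1$, with $b=\lambda$. For some $i>k_0$,
$$m_1(x_{i-1})\le(1-\alpha)m_1(y_i)+\alpha\lambda<\lambda-(1-\alpha)\delta_i\le g_{i-1}.$$
This contradicts (3.7). Hence $\varphi\equiv0$, and the theorem is proved. ∎

### 3.3. Limits of the lower bound

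The next theorem shows that Theorem 3.1(b) requires uncountably many types. It is an analogue for index rules of the theorem of Ornstein (1969) on stationary policies. As in his proof, we treat the initial states one at a time with summable losses.

**Theorem 3.2.** *Consider any process of Section 2 that satisfies Assumptions 2.1 and 2.2. Let $\mathcal N$ be a countable set of states, and let $0<\varepsilon<1$. There is a reward function $R'$, with $(1-\varepsilon)R\le R'\le R$, such that every Gittins rule $G$ computed from $R'$ satisfies*
$$J_G(\boldsymbol n)\ge(1-\varepsilon)\mathrm{Va}(\boldsymbol n)\qquad\text{for all }\boldsymbol n\in\mathcal N.$$
*In particular, if $S$ is countable, one priority rule achieves this bound from every state.*

*Proof.* List $\mathcal N$ as $\boldsymbol n^1,\boldsymbol n^2,\dots$, with every member occurring infinitely often. Put $\varepsilon_j=2^{-j}\varepsilon$ and $R^{(1)}=R$. Given $R^{(j)}$, let $U_j$ be its value function. Put $K_0=0$, and choose $K_j>K_{j-1}$ so large that the rewards $R^{(j)}\mathbf 1_{\{R\le K_j\}}$ have value at least $U_j(\boldsymbol n^j)-\varepsilon_j^2$ at $\boldsymbol n^j$. Then set
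$$R^{(j+1)}=R^{(j)}-\varepsilon_jR\,\mathbf 1_{\{R>K_j\}}.$$

Let $R'=\lim_jR^{(j)}$, with value function $U$. Then $(1-\varepsilon)R\le R'\le R^{(j)}\le R$. Moreover, $R'=R^{(j)}$ on $\{R\le K_j\}$, and $R'\le(1-\varepsilon_j)R^{(j)}$ elsewhere. It follows that
$$U\le U_j,\qquad (U_j-U)(\boldsymbol n^j)\le\varepsilon_j^2,\qquad U\le\frac{K_j}{1-\alpha}+(1-\varepsilon_j)U_j.$$
The first and third inequalities give
$$\varepsilon_jU\le\frac{K_j}{1-\alpha}+(U_j-U).\tag{3.8}$$

Start $G$ from $\boldsymbol n^j$. Iterate (2.3) for $U_j$, use $R^{(j)}\ge R'$, and subtract (2.4) for $U$. This yields $\mathbb E_G[\beta^{D_T}(U_j-U)(\boldsymbol n_T)]\le\varepsilon_j^2$. By (3.8),
$$\limsup_{T\to\infty}\mathbb E_G\big[\beta^{D_T}U(\boldsymbol n_T)\big]\le\varepsilon_j.$$
Each $\boldsymbol n\in\mathcal N$ equals $\boldsymbol n^j$ for arbitrarily large $j$. By Proposition 2.1, $G$ is optimal for $R'$ from $\boldsymbol n$. Hence $J_G(\boldsymbol n)\ge U(\boldsymbol n)\ge(1-\varepsilon)\mathrm{Va}(\boldsymbol n)$. ∎

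**Remark 3.1.** Theorem 3.1(b) does not extend to countably many rules. A Gittins rule for the truncated rewards $R^K$ earns at least $\mathrm{Va}^K(\boldsymbol n)$, and $\mathrm{Va}^K(\boldsymbol n)\uparrow\mathrm{Va}(\boldsymbol n)$. Thus the number of priority rules needed for the best of them to secure a fixed fraction in $(0,1)$ of the value, from every state of the tree process, is known exactly. It is one if the series converges, and countably infinite if it diverges.

**Remark 3.2.** The obstruction is specific to priority rules. Join two states of the tree process when one operation leads from one to the other. Each state has finitely many neighbours, so each connected component is countable. Choose for every component a priority rule given by Theorem 3.2. The resulting policy depends only on the current state, and it earns at least $(1-\varepsilon)\mathrm{Va}$ everywhere. When the series diverges, Theorem 3.1(b) shows that these rankings cannot be replaced by one ranking, or by finitely many.

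## 4. Generalized branching bandit problems

We now take the model of Section 4.2 of Wu and Zhou (2013). Each type has a factor $Q(u)>0$, and we put $Q(\boldsymbol n)=\prod_uQ(u)^{n(u)}$, where $n(u)$ is the multiplicity of $u$ in $\boldsymbol n$. Operating an arm of type $u$ in state $\boldsymbol n$ at step $t$ pays $\beta^tR(u)Q(\boldsymbol n-\boldsymbol e(u))$. We impose their Assumption 4.2.

**Assumption 4.1.** There is a $\delta\in(0,1)$ such that $\mathbb E[Q(\boldsymbol w(u))]\le(1-\delta)Q(u)$ for all $u$.

Following their reduction, define a process of the kind in Section 2 by
$$\tilde R(u)=\frac{R(u)}{Q(u)},\qquad\beta^{\tilde V(u)}=\frac{\beta\,Q(\boldsymbol w(u))}{Q(u)}.\tag{4.1}$$
It satisfies Assumption 2.1, and $\beta^{D_t}=\beta^tQ(\boldsymbol n_t)/Q(\boldsymbol n_0)$. The reward of any policy in the generalized problem is therefore $Q(\boldsymbol n_0)$ times its reward in the process (4.1).

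In this model the failure occurs even when both $R$ and $Q$ are bounded.

**Theorem 4.1.** (a) *Let Assumption 4.1 hold and let $0\le R\le1$. If $\sup_uQ(u)\le1$ or $\inf_uQ(u)>0$, then every Gittins rule of the process (4.1) is optimal for the generalized problem.*

(b) *For every $\beta\in(0,1)$ and $\theta>1$, there is a deterministic generalized branching bandit problem that satisfies Assumption 4.1, has $0\le R\le1$ and $0<Q\le\theta$, and has finite values, with the following property. For any finitely many priority rules and any $\varepsilon>0$, some initial arm has value at least $1/\varepsilon$, while each of the rules earns less than $\varepsilon$ from it.*

*Proof.* (a) If $\inf Q>0$, then $\tilde R$ is bounded and the theorem for bounded rewards applies. If $Q\le1$, the generalized reward at step $t$ is at most $\beta^t$. The process (4.1) then has $\mathrm{Va}(\boldsymbol n)\le1/((1-\beta)Q(\boldsymbol n))$, and so
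$$\beta^{D_T}\mathrm{Va}(\boldsymbol n_T)\le\frac{\beta^T}{(1-\beta)Q(\boldsymbol n_0)}\to0.$$
Proposition 2.1 applies.

(b) Take the tree process with a constant duration such that $\alpha=\beta/\theta$. Let $\rho(0)=0$ and $\rho(k)=\lceil\alpha^{-k}\rceil$ for $k\ge1$. For a tree $y\in S$ with root label $r$, let $l$ be the least nonnegative integer with $\theta^l\ge r$, and put
$$Q(y)=\theta^{-l},\qquad R(y)=r\theta^{-l}\le1.$$
Add two types $+$ and $-$, with $R(\pm)=0$ and $Q(\pm)=\theta^{\pm1}$.

An arm of type $+$ or $-$ is replaced by a copy of itself and one arm of type $-$. A tree $y$ is replaced by its two subtrees and by as many arms of type $+$ or $-$ as are needed to make $Q(\boldsymbol w(y))=Q(y)/\theta$. This is possible because all factors are integer powers of $\theta$. Assumption 4.1 holds with $\delta=1-1/\theta$.

In the process (4.1), every operation now has discount factor $\alpha$, and $\tilde R(y)$ is the root label of $y$. This is the tree process with additional arms whose families pay nothing. Values are therefore finite, and each tree keeps its value.

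Restrict the given priority orders to $S$, and choose a 0-tree $y$ satisfying (3.3) for the restricted rules. Its root label is 0, so $Q(y)=1$ and its generalized value is at least $1/\varepsilon$. Under the $p$th given rule, the rewards $\tilde R(u_t)$ interleave zeros with an initial segment of the reward sequence of the restricted rule from $y$. By Lemma 3.1, that rule earns at most $m_p(y)<\varepsilon$. ∎
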